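\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\att}{\theta}
\newcommand{\naive}{\theta^{\mathrm{naive}}}
\newcommand{\lu}{\theta^{\mathrm{LU}}}
\newcommand{\ecb}{\theta^{\mathrm{ECB}}}
\newcommand{\model}{\mathcal{P}(a,\beta)}

\begin{document}
\allowdisplaybreaks

\title{\Large A Necessary and Sufficient Condition for Bracketing\\ Long-Term Treatment Effects under Forward-Looking Selection}
\author{Claude}
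\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a short-term experiment is combined with long-term observational data, latent unconfoundedness (LU) and equi-confounding bias (ECB) yield two different estimands. \citet{ps24a} order them under a non-explosiveness condition and a stochastic dominance condition, so that they bracket the true effect if LU or ECB holds. Both generally fail, however, once individuals take their future outcomes into account when choosing treatment. We determine exactly when the bracket survives such selection. Forecasts are assumed stationary, while the dynamics and the information about the future are otherwise unrestricted. The LU estimand is then always a lower bound. The ECB estimand is always an upper bound \emph{if and only if} the discount function is a renewal sequence. This covers exponential discounting and every summable discount function with decreasing impatience, and it requires neither LU, ECB, non-explosiveness nor stochastic dominance. For every other discount function, we find the smallest factor by which the ECB correction must be enlarged, provided that selection does not reverse sign over time. Under the renewal condition, longer experiments give upper bounds that decrease from the ECB estimand to the true effect.
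\end{abstract}

\section{Introduction}

Many policies are judged by outcomes that appear long after any experiment on them has ended. Administrative records follow people for longer, but treatment in those records is chosen rather than assigned. A recent literature therefore uses the experiment to measure selection in a short-term outcome, and then corrects the long-term observational comparison.

Two corrections are prominent. One rests on the \emph{latent unconfoundedness} (LU) condition of \citet{aci20}, and the other on the \emph{equi-confounding bias} (ECB) condition of \citet{gh22}. \citet[Theorem 3.1]{ps24a} prove that the resulting estimands satisfy $\lu\le\ecb$ if untreated outcomes are non-explosive and a stochastic dominance condition holds. Their result locates the true effect $\att$ only if LU or ECB is correct, that is, only if $\att$ is an endpoint. The same paper shows why this matters. In the selection model of \citet{ac85},
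\[
W=1\{Y_1(0)+\beta Y_2(0)\le c\},
\]
both conditions generally fail as soon as the weight $\beta$ on the future is positive \citep[Section 5.1]{ps24a}.

This paper characterizes when the bracket holds in that model. We allow random thresholds and arbitrary information about the future. We let the long-term outcome be any weighted average of later outcomes, with weights $a_1,a_2,\dots$, so that individuals discount the future by $(1,\beta a_1,\beta a_2,\dots)$. The only restriction on dynamics is that forecasts of untreated outcomes agree, up to time effects, with those of some stationary process.

Our main theorem states that
\[
\lu\le\att\le\ecb
\]
holds for all such data-generating processes if and only if the discount function is a \emph{renewal sequence}. The same condition is necessary and sufficient for the ordering $\lu\le\ecb$ alone. When it fails, the true effect can exceed both estimands even though the two testable conditions of \citet{ps24a} hold.

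We then develop the result in three directions. First, the renewal condition follows from decreasing impatience, and the upper bound survives unobserved differences in patience. Second, we obtain a bracket with the best possible constant for all remaining discount functions, provided that selection does not reverse sign. If the long-term outcome is simply the outcome at the next date, the ECB correction must be multiplied by exactly $1/(1-\beta)$. Third, an experiment that lasts several periods tightens the ECB bound.

Bracketing goes back to the comparison of lagged-outcome adjustment with difference-in-differences in \citet[Chapter 5]{ap09}. \citet{dl19} give a nonparametric version, and point out that it does not locate the truth when both identifying assumptions fail. \citet{ps24b,ps26} add a hybrid estimand to the ordering and study the choice among the three. \citet[Section A2.6]{wx26} prove a bracket in a linear model with one factor whose loading stays within a band. \citet{cf15} studies both biases in a parametric model of earnings and program entry, and finds that matching generally underestimates the effect. \citet{gsw26} and \citet{mtt23} ask which selection rules are compatible with parallel trends, and study the bias or give bounds when that assumption fails. From the former we borrow the practice of requiring a conclusion over a whole class of selection mechanisms. In the data combination setting, \citet{ob24} obtains bounds from restrictions on the mean of the long-term potential outcome given the short-term one. To our knowledge, the connection between bracketing and the shape of the discount function is new.

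\section{Combining a Short-Term Experiment with Long-Term Records}

\subsection{The Baseline Setup}

We follow the notation of \citet{ps24a} and suppress covariates; every statement can be read conditionally on them. The indicator $G\in\{E,O\}$ distinguishes the experimental from the observational population. Treatment is $W\in\{0,1\}$. The short-term and long-term potential outcomes $Y_1(w)$ and $Y_2(w)$ are integrable, and $Y_j=Y_j(W)$. We observe $(W,Y_1)$ when $G=E$ and $(W,Y_1,Y_2)$ when $G=O$.

\begin{assumption}[Internal and External Validity]\label{a:valid}
$\P(W=0\mid G=E)>0$, and for each $w\in\{0,1\}$, $W\indep(Y_1(w),Y_2(w))\mid G=E$ and $G\indep(Y_1(w),Y_2(w))$.
\end{assumption}

From now on, probabilities and expectations that do not mention $G$ refer to $G=O$. The target is the long-term effect on the treated, $\att=\E[Y_2(1)-Y_2(0)\mid W=1]$. Write
\[
p=\P(W=1),\quad m(y)=\E[Y_2\mid Y_1=y,W=0],\quad \naive=\E[Y_2\mid W=1]-\E[Y_2\mid W=0].
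\]
So that the estimands below are well defined, we maintain that $0<p<1$, that $\P(W=0\mid Y_1(0))>0$ almost surely, and that $\E|m(Y_1(0))|<\infty$.

\subsection{The Two Estimands and the Existing Bracket}

The LU condition is $W\indep Y_2(w)\mid Y_1(w)$. The ECB condition is that $Y_2(0)-Y_1(0)$ has the same mean in both treatment groups. They identify $\att$ by
\begin{align*}
\lu&=\E[Y_2\mid W=1]+\frac{(1-p)\E[Y_2\mid W=0]-\E[m(Y_1)\mid W=0,G=E]}{p},\\
\ecb&=\naive+\frac{\E[Y_1\mid W=0]-\E[Y_1\mid W=0,G=E]}{p},
\end{align*}
respectively. Define the \emph{selection gap} in an integrable variable $U$ by
\[
\Delta(U)=\E[U\mid W=0]-\E[U\mid W=1]=-\frac{\Cov(W,U)}{p(1-p)}.
\]
Under Assumption \ref{a:valid}, the law of $Y_1$ among experimental controls is the observational law of $Y_1(0)$. Splitting that law by $W$ gives the first two of the identities
\begin{equation}\label{e:basic}
\lu=\E[Y_2(1)-m(Y_1(0))\mid W=1],\quad
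\ecb=\naive+\Delta(Y_1(0)),\quad
\att=\naive+\Delta(Y_2(0)),
\end{equation}
and the third is immediate from the definitions.

Theorem 3.1 of \citet{ps24a} states that $\lu\le\ecb$ under the following non-explosiveness and stochastic dominance conditions.
\begin{itemize}
\item[(NE)] $\Psi(y)=m(y)-y$ is non-increasing.
\item[(SD)] $F_{Y_1(0)\mid W=0,G=O}(y)\le F_{Y_1(0)\mid G=E}(y)$ for all $y$.
\end{itemize}
Reversing (SD) reverses the conclusion. None of LU, ECB, (NE) or (SD) is needed for the bounds that follow.

\section{The Main Result: Bracketing under Forward-Looking Selection}\label{s:main}

Let $R_0,R_1,R_2,\dots$ be an individual's untreated outcomes at successive dates. Fix weights $a_t\ge0$ with $\sum_{t\ge1}a_t=1$, and let
\[
Y_1(0)=R_0,\qquad Y_2(0)=\sum_{t\ge1}a_tR_t,
\]
where each $R_t$ is integrable and $\sum_t a_t\E|R_t|<\infty$. A test score at one later date and discounted lifetime earnings are both of this form. The researcher need not observe the separate terms of the sum. Let $S$ denote what the individual knows when choosing treatment, and let $\mu$ be its law. The space in which $S$ takes values is arbitrary.

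\begin{assumption}[Stationary Forecasts]\label{a:stat}
There are constants $\lambda_t$, a function $z\in L^1(\mu)$, and a Markov kernel $K$ with $\mu K=\mu$, such that
\[
R_0=\lambda_0+z(S)\qquad\text{and}\qquad \E[R_t\mid S]=\lambda_t+K^tz(S)\quad\text{for all } t\ge1.
\]
\end{assumption}

The assumption holds if $R_t-\lambda_t$ and the individual's signals are jointly strictly stationary, with $S$ their history up to date $0$. It thus permits nonlinear dynamics of any order, cycles, fixed effects of any dimension, and perfect foresight. Because it restricts only forecasts, it also covers martingales and AR(1) processes with coefficient $\rho\in[0,1]$, started from any integrable distribution: take $K(s,\cdot)=\rho\,\delta_s+(1-\rho)\mu$. It rules out predictable fanning out, such as heterogeneous linear trends known to the individuals. It also requires that individuals know $Y_1(0)$, as they do in the Ashenfelter--Card rule.

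\begin{assumption}[Forward-Looking Selection]\label{a:sel}
For a constant $\beta\ge0$ and a threshold $C\in[-\infty,\infty]$ independent of $(S,R_0,R_1,\dots)$,
\[
W=1\{Y_1(0)+\beta\,\E[Y_2(0)\mid S]\le C\}.
\]
\end{assumption}

This is the Ashenfelter--Card rule with a general information set; compare \citet[Example 2.1]{gsw26}. Since $Y_2(0)$ averages many dates, $\beta$ may exceed one. The rule also covers selection on gains when $Y_j(1)-Y_j(0)=\tau_j-\gamma Y_j(0)$ with $\gamma>0$, if $\tau_1,\tau_2$ and the cost of treatment are known to the individual and jointly independent of $(S,R_0,R_1,\dots)$. In that case $C=(\tau_1+\beta\tau_2-\text{cost})/\gamma$.

Let $\model$ be the class of data-generating processes (DGPs) that satisfy Assumptions \ref{a:valid}, \ref{a:stat} and \ref{a:sel}. Individuals in this class weight date $t$ by the \emph{discount function}
\[
d_0=1,\qquad d_t=\beta a_t\quad(t\ge1).
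\]

\begin{definition}[Renewal Sequence; \citealp{fe68}, Chapter XIII]
Define $f_1,f_2,\dots$ recursively by
\begin{equation}\label{e:renew}
d_t=\sum_{k=1}^t f_k\,d_{t-k}\qquad(t\ge1).
\end{equation}
The sequence $d$ is a renewal sequence if $f_k\ge0$ for all $k$.
\end{definition}

For example, $d_t=\delta^t$ gives $f_1=\delta$ and $f_k=0$ for $k\ge2$.

\begin{theorem}[Bracketing]\label{t:main}
Fix $a$ and $\beta\ge0$. Every DGP in $\model$ satisfies $\lu\le\att$. Moreover, the following are equivalent.
\begin{enumerate}[(i)]
\item The discount function $d$ is a renewal sequence.
\item Every DGP in $\model$ satisfies $\lu\le\att\le\ecb$.
\item Every DGP in $\model$ satisfies $\lu\le\ecb$.
\item Every DGP in $\model$ for which (NE) and (SD) hold satisfies $\att\le\ecb$.
\end{enumerate}
When (i) fails, there are counterexamples to (ii)--(iv) in which $R_t$ is a function of a stationary Markov chain with finitely many states.
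\end{theorem}

Appendix \ref{p:main} contains the proof. The lower bound holds because, among people with the same $Y_1(0)$, those who take the treatment have worse prospects. For the upper bound, note that people are sorted on today's discounted value of their outcomes. By stationarity, the corresponding value at any later date has the same distribution up to a shift, so its selection gap cannot be larger. The renewal condition says exactly that the long-term outcome is a non-negative combination of these later values. For necessity, we show that the model imposes essentially no other restriction on the path of selection gaps (Lemma \ref{l:real}).

No narrower interval can be computed from $\naive$, $\lu$ and $\ecb$, even when $a$ and $\beta$ are known.

\begin{proposition}[Sharpness]\label{p:sharp}
Let $\beta>0$, let $d$ be a renewal sequence, and take any numbers $\theta_0<\theta_1<\theta_2$. There is a distribution of the observed data that satisfies (NE) and (SD), has $(\naive,\lu,\ecb)=(\theta_0,\theta_1,\theta_2)$, and for which the identified set of $\att$ in $\model$ is $[\lu,\ecb]$.
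\end{proposition}

Appendix \ref{p:sharpproof} contains the proof. We do not claim that the bracket is the identified set at every distribution of the data.

\bigskip\noindent
{\bf Implications of Theorem \ref{t:main}:}
Under the renewal condition, the two familiar estimands bound the effect even though both may be biased. The researcher needs no model of the dynamics or of what individuals know about the future, and $\beta$ does not enter either endpoint. The ordering $\lu\le\ecb$ becomes a testable implication. If people select on high rather than low values, then negating the outcomes gives $\ecb\le\att\le\lu$. If $R_0$ is a pre-treatment outcome, no experiment is needed, and by \eqref{e:basic} the theorem applies to lagged-outcome adjustment and difference-in-differences.

As an example, take $a_t=2^{-t}$ and $\beta=1$. There are two equally likely types, whose outcomes are i.i.d.\ uniform on $\{-14,0,2\}$ and on $\{0,1\}$, respectively. Individuals know their type and $R_0$, and $C$ is uniform on $\{-\infty,0,1,\infty\}$. Direct calculation gives
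\[
(\lu,\att,\ecb)=\naive+\Big(\frac{17}{14},\ \frac{12}{7},\ \frac{116}{63}\Big)\approx\naive+(1.21,\ 1.71,\ 1.84),
\]
so LU and ECB both fail. Condition (NE) fails because $\Psi(0)=-5/8<-1/2=\Psi(1)$. Dominance fails in both directions, because each extreme value of $Y_1(0)$ has probability $2/21$ among the untreated and $1/6$ overall.

\bigskip\noindent
{\bf Contributions of Theorem \ref{t:main} to the Literature:}
The theorems of \citet{dl19} and \citet{ps24a} give sufficient conditions for an ordering of two estimands. Theorem \ref{t:main} places the causal effect between them, and its condition is also necessary. Part (iv) shows that checking (NE) and (SD) in the data cannot substitute for that condition. The two sets of hypotheses are not nested. Ours restrict how treatment is chosen, and some restriction on unobservables is needed to say anything about $\att$.

\section{Characterizing the Renewal Condition under Economic Models}

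\subsection{Decreasing Impatience}

A positive discount function has \emph{decreasing impatience} if $d_{t+1}/d_t$ is non-decreasing in $t\ge0$ \citep{pr04}. The theorem of \citet{ka28} states that every positive sequence with this property and $d_0=1$ is a renewal sequence.

\begin{corollary}\label{c:di}
The bracket holds throughout $\model$ whenever $d$ has decreasing impatience. If $a_t>0$ and $a_{t+1}/a_t$ is non-decreasing in $t\ge1$, then it holds throughout $\model$ if and only if $\beta\le a_2/a_1^2$.
\end{corollary}

For the second statement, $0<\beta\le a_2/a_1^2$ gives decreasing impatience, $\beta=0$ gives $f=0$, and $\beta>a_2/a_1^2$ gives $f_2=\beta a_2-\beta^2a_1^2<0$.

The corollary covers summable mixtures of exponentials and the hyperbolic functions $d_t=(1+\kappa t)^{-\gamma}$ with $\kappa>0$ and $\gamma>1$. For the quasi-hyperbolic function $d_t=\xi\delta^t$, $t\ge1$, of \citet{la97}, the bracket holds if and only if $\xi\le1$. Any degree of present bias is therefore harmless, while any degree of future bias admits a counterexample.

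\subsection{Unknown and Heterogeneous Time Preferences}

In Assumption \ref{a:sel}, individuals care about the same long-term outcome as the researcher. Now let $d$ be any non-negative summable sequence with $d_0=1$, and replace the selection rule by
\begin{equation}\label{e:rule}
W=1\Big\{\sum_{t\ge0}d_t\,\E[R_t-\lambda_t\mid S]\le C\Big\}.
\end{equation}
Assumption \ref{a:sel} is the case $d_t=\beta a_t$, after a shift of $C$. Write $a(x)=\sum_{t\ge1}a_tx^t$ and $d(x)=\sum_{t\ge0}d_tx^t$.

\begin{proposition}[Necessary and Sufficient Conditions for Each Bound]\label{p:general}
Fix $a$ and $d$, and consider all DGPs that satisfy Assumptions \ref{a:valid}, \ref{a:stat} and \ref{a:sel} with the rule \eqref{e:rule}.
\begin{enumerate}[(i)]
\item All of them satisfy $\lu\le\att$ if and only if there is $\beta\ge0$ with $d_t=\beta a_t$ for all $t\ge1$.
\item All of them satisfy $\att\le\ecb$ if and only if the power series $(1-a(x))/d(x)$ has no positive coefficient after its constant term. This condition holds if $d$ is a renewal sequence and $a_t=r_td_t$ for a non-negative, non-decreasing sequence $(r_t)_{t\ge1}$.
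\item The bound $\att\le\ecb$ also holds in any mixture of such populations with common time effects $\lambda_t$, provided that the discount function of each satisfies the condition in (ii).
\end{enumerate}
\end{proposition}

Appendix \ref{p:generalproof} contains the proof. The upper bound thus needs only that individuals have decreasing impatience and that the researcher is at least as patient as they are, in the sense that $a_t/d_t$ is non-decreasing. Patience, thresholds and dynamics may vary jointly across subpopulations. The lower bound is more demanding, since it requires the two sets of weights on the future to be proportional.

\section{Sensitivity Analysis}

\subsection{The Best Constant for Every Discount Function}

A renewal sequence with $\beta>0$ has infinite support, because $d_{jk}\ge f_k^j$. Theorem \ref{t:main} therefore implies that the ECB bound can fail whenever $\beta>0$ and the horizon is finite. We now determine by how much.

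Let $B_t=\Delta(R_t)$ be the selection gap at date $t$.

\begin{assumption}[No Reversal]\label{a:sign}
$B_t\ge0$ for all $t\ge0$.
\end{assumption}

That is, without treatment the treated group would at no date overtake the untreated group on average. The assumption includes dates after the last one that enters $Y_2$. For $\beta>0$, relax \eqref{e:renew} to an inequality and define
\begin{equation}\label{e:h}
h=\inf\Big\{\sum_{k\ge1}q_k:\ q_k\ge0,\ \ \sum_{k=1}^tq_kd_{t-k}\ge d_t\ \text{ for all }t\ge1\Big\}.
\end{equation}
Set $\Lambda=h/\{\beta(1-h)\}$ if $h<1$, and $\Lambda=\infty$ otherwise.

\begin{theorem}[Bracketing with the Best Constant]\label{t:const}
Fix $a$ and $\beta>0$.
\begin{enumerate}[(i)]
\item $\Lambda\ge1$, with equality if and only if $d$ is a renewal sequence.
\item If $\Lambda<\infty$, every DGP in $\model$ that satisfies Assumption \ref{a:sign} has
\[
\lu\le\att\le\naive+\Lambda\,(\ecb-\naive).
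\]
\item Whether or not $\Lambda$ is finite, this statement is false with any smaller constant in place of $\Lambda$.
\item If $d$ is not a renewal sequence and Assumption \ref{a:sign} is dropped, it is false with every finite constant.
\end{enumerate}
\end{theorem}

Appendix \ref{p:const} contains the proof. The constant has a closed form in the leading finite-horizon cases.

\begin{corollary}\label{c:finite}
If $\beta>0$, $d_1<1$ and $d_t\le d_1d_{t-1}$ for all $t\ge1$, then $\Lambda=a_1/(1-\beta a_1)$. In particular, $\Lambda=1/(1-\beta)$ if $Y_2(0)=R_1$ and $\beta<1$, and $\Lambda=1/(1-\delta^T)$ if $d_t=\delta^t1\{t\le T\}$ with $\delta\in(0,1)$.
\end{corollary}

Indeed, the constraint at $t=1$ in \eqref{e:h} forces $q_1\ge d_1$, and $q=(d_1,0,0,\dots)$ is feasible, so $h=d_1$.

\subsection{Revisiting the Class Size Application}

For a long horizon the adjustment is small: $\delta=0.9$ and $T=40$ give $\Lambda\approx1.015$. For a single date it can be large. \citet[Table 1]{ps24a} estimate the effect of small classes on eighth-grade scores, with third-grade scores as the short-term outcome. Their first row reports $-0.163$, $0.186$ and $0.479$ for $\naive$, $\lu$ and $\ecb$. Treat the two grades as consecutive dates and ignore sampling error. Under our assumptions, the lower bound $0.186$ is valid for every $\beta$. The upper bound becomes $-0.163+0.642/(1-\beta)$, which is $0.550$ at $\beta=0.1$ and $1.121$ at $\beta=0.5$.

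\section{Tightening the Bracket with a Longer Experiment}

Suppose that both data sets record the outcomes at dates $0,\dots,n$, and that Assumption \ref{a:valid} holds for them. Then $B_0,\dots,B_n$ are identified in the same way as $B_0=\ecb-\naive$. Define
\[
g_n=\min_{0\le k\le n}\frac{\sum_{t=0}^kd_tB_t}{\sum_{t=0}^kd_t},\qquad
\theta^{(n)}=\naive+\frac{(1+\beta)g_n-B_0}{\beta}.
\]

\begin{proposition}[Nested Upper Bounds]\label{p:long}
Let $\beta>0$ and let $d$ be a renewal sequence. Every DGP in $\model$ satisfies
\[
\lu\le\att\le\dots\le\theta^{(2)}\le\theta^{(1)}\le\theta^{(0)}=\ecb,\qquad \lim_{n\to\infty}\theta^{(n)}=\att.
\]
If $d_t=\delta^t$, then for any values of $B_0,\dots,B_n$ with $g_n>0$, the supremum of $\att-\naive$ over DGPs in $\model$ with those gaps equals $\theta^{(n)}-\naive$.
\end{proposition}

Appendix \ref{p:longproof} contains the proof. These bounds require knowledge of $\beta$. If $d_1>0$, one additional period improves strictly on the ECB bound whenever $B_1<B_0$.

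\section{Summary}

Forward-looking selection generally invalidates both the LU and the ECB condition. With stationary forecasts, the shape of the discount function decides whether the two estimands are nevertheless guaranteed to bracket the long-term effect. Table \ref{tab} collects the conclusions. All of them concern population quantities, and we leave inference for future work.

\begin{table}[h]\centering
\begin{tabular}{|l|c|c|}
\hline
Discount function & Factor on $\ecb-\naive$ & Assumption \ref{a:sign} needed\\
\hline
Renewal (e.g., decreasing impatience) & $1$ & no\\
Exponential with horizon $T$ & $1/(1-\delta^T)$ & yes\\
Next date only, $0<\beta<1$ & $1/(1-\beta)$ & yes\\
General non-renewal & $\Lambda>1$ & yes\\
\hline
\end{tabular}
\caption{The best constant in the upper bound. In every row, $\lu$ is a lower bound.}\label{tab}
\end{table}

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

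\subsection{Auxiliary Lemmas}

In this subsection, $d$ is any non-negative summable sequence with $d_0=1$, and selection follows \eqref{e:rule}. Let $D=\sum_{t\ge0}d_t$ and $M=\E[Y_2(0)\mid S]$. Since $\mu K=\mu$, the kernel $K$ is a contraction on $L^1(\mu)$, so
\[
v=\sum_{t\ge0}d_tK^tz\in L^1(\mu).
\]
Then $W=1\{v(S)\le C\}$ and $\Pi:=\P(W=1\mid S)=\pi(v(S))$, where $\pi(u)=\P(C\ge u)$ is non-increasing. Independence of $C$ gives
\begin{equation}\label{e:B}
p(1-p)B_t=-\Cov(\Pi,K^tz(S)).
\end{equation}
In particular, the sequence $B=(B_t)$ is bounded. With $\bar B=\sum_{t\ge1}a_tB_t$, the identities \eqref{e:basic} give
\begin{equation}\label{e:gap}
\att-\naive=\bar B,\qquad \ecb-\naive=B_0.
\end{equation}

For a bounded sequence $b$, put $A_k(b)=\sum_{j\ge0}d_jb_{k+j}$. For a sequence $(q_k)_{k\ge1}$, put $(q*d)_t=\sum_{k=1}^tq_kd_{t-k}$. Interchanging sums yields
\begin{equation}\label{e:fubini}
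\sum_{t\ge1}(q*d)_t\,b_t=\sum_{k\ge1}q_kA_k(b)
\end{equation}
whenever $q$ is absolutely summable or $b$ has finite support. On sequences supported in $\{0,\dots,N\}$, the map $b\mapsto(A_0(b),\dots,A_N(b))$ is triangular with unit diagonal. Hence these $N+1$ values can be prescribed freely, and $A_k(b)=0$ for $k>N$.

\begin{lemma}\label{l:lu}
Let $e=\E[\Pi\mid Y_1(0)]$ and $c=\Cov(\Pi,M\mid Y_1(0))$. Then $p(\att-\lu)=-\E[c/(1-e)]$.
\end{lemma}

\begin{proof}
Let $\bar M=\E[M\mid Y_1(0)]$. Since $Y_1(0)$ is a function of $S$ and $\E[WY_2(0)\mid S]=\Pi M$,
\[
\E[WY_2(0)\mid Y_1(0)]=e\bar M+c,\qquad
m(Y_1(0))=\frac{\E[(1-\Pi)M\mid Y_1(0)]}{1-e}=\bar M-\frac{c}{1-e}.
\]
By \eqref{e:basic}, $p(\att-\lu)=\E[W\{m(Y_1(0))-Y_2(0)\}]=\E[-ec/(1-e)-c]$, which is the claim.
\end{proof}

The next lemma is a form of the classical rearrangement inequality \citep[Chapter X]{hlp34}. Its pairing with renewal sequences is in the spirit of the correspondence between maximum principles and potential kernels \citep{hu57}, although no result of that theory is used.

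\begin{lemma}\label{l:max}
$A_k(B)\le A_0(B)$ for all $k\ge1$. Consequently, if $q\ge0$ and $u=q*d$ is summable, then $\sum_kq_k=D^{-1}\sum_tu_t$ and
\begin{equation}\label{e:key}
\sum_{t\ge1}u_tB_t\le A_0(B)\sum_{k\ge1}q_k.
\end{equation}
\end{lemma}

\begin{proof}
On an extended probability space, draw $S'$ from $K^k(S,\cdot)$. Then $S'$ has law $\mu$. By \eqref{e:B} and the continuity of $K$ on $L^1(\mu)$, we have $p(1-p)A_k(B)=-\Cov(\Pi,K^kv(S))$. Since $v(S)$ and $K^kv(S)$ have the same mean,
\[
p(1-p)\{A_0(B)-A_k(B)\}=\E\big[\pi(v(S))\{v(S')-v(S)\}\big].
\]
The function $\Phi(x)=\int_0^x\pi(y)\,dy$ is Lipschitz, and $\Phi(x')-\Phi(x)\le\pi(x)(x'-x)$ because $\pi$ is non-increasing. The right-hand side is therefore at least $\E\Phi(v(S'))-\E\Phi(v(S))=0$. The formula for $\sum_kq_k$ follows from Tonelli's theorem, and \eqref{e:key} then follows from \eqref{e:fubini}.
\end{proof}

In the constructions below we specify only $S$, $C$ and the untreated outcomes. Treated outcomes are constants, and the experiment randomizes treatment in a copy of the same population. Assumption \ref{a:valid} then holds.

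\begin{lemma}\label{l:real}
Let $b$ be supported in $\{0,\dots,N\}$, $N\ge1$, with $A_0(b)>A_k(b)$ for all $k\ge1$. There is a DGP with $B=b$ in which $R_t=z(S_t)$ for a stationary finite Markov chain $(S_t)$, $S=S_0$, and $C$ takes three values $-\infty,c_0,\infty$ with probabilities $1/4,1/2,1/4$. If $b_0,\dots,b_N$ are distinct and nonzero, then $z$ can be taken one-to-one.
\end{lemma}

\begin{proof}
For $\varepsilon\in(0,1)$, take the states $\{0,\dots,N,\star\}$ with
\[
\mu(j)=\varepsilon(1-\varepsilon)^{N-j}\quad(0\le j\le N),\qquad \mu(\star)=(1-\varepsilon)^{N+1}.
\]
From $j<N$ the chain moves to $j+1$. From $N$ it moves to a fresh draw from $\mu$. From $\star$ it moves to $0$ with probability $\varepsilon$ and otherwise stays. Each state $s$ receives mass $\varepsilon\mu(s)$ from state $N$, and mass $(1-\varepsilon)\mu(s)$ from the other states. Hence $\mu K=\mu$.

Set $z(j)=-b_j$ and $z(\star)=\sum_j\mu(j)b_j/\mu(\star)$, so that $\int z\,d\mu=0$. Then $K^tz(j)=-b_{j+t}$ for all $t\ge0$ and $0\le j\le N$, because both sides vanish when $j+t>N$. It follows that $v(j)=-A_j(b)$. Since $\int v\,d\mu=0$, both $v(\star)$ and $z(\star)$ tend to zero as $\varepsilon\to0$. Also $A_0(b)>A_{N+1}(b)=0$. For small $\varepsilon$, therefore, state $0$ is the unique minimizer of $v$, and $z$ is one-to-one under the additional hypothesis.

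Take $c_0=v(0)$. Then $\Pi=\frac14+\frac12\,1\{S=0\}$, and \eqref{e:B} gives $p(1-p)B_t=\frac12\mu(0)b_t$ for every $t$. Multiplying $z$ and $C$ by $2p(1-p)/\mu(0)$ leaves $W$ unchanged and gives $B=b$.
\end{proof}

The last lemma is the usual decomposition of a renewal sequence by the first renewal after a given date.

\begin{lemma}\label{l:tail}
If $d$ is a renewal sequence and $k\ge0$, there is a sequence $q^{(k)}\ge0$, supported on $j>k$, with $(q^{(k)}*d)_t=d_t1\{t>k\}$.
\end{lemma}

\begin{proof}
Put $q^{(k)}_j=\sum_{s=0}^kd_sf_{j-s}$ for $j>k$. In terms of formal power series, \eqref{e:renew} reads $(1-f(x))d(x)=1$. Comparing coefficients gives $(1-f(x))\sum_{s\le k}d_sx^s=1-q^{(k)}(x)$. Multiply both sides by $d(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{p:main}

\begin{proof}
Here $D=1+\beta$ and $A_0(B)=B_0+\beta\bar B$. Given $Y_1(0)$, the variable $\Pi$ is a non-increasing function of $M$. So $c\le0$ in Lemma \ref{l:lu}, and $\lu\le\att$.

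\medskip\noindent{\bf (i) implies (ii).}
If $\beta=0$, then $A_k(B)=B_k$, and Lemma \ref{l:max} gives $\bar B\le B_0$. If $\beta>0$, apply \eqref{e:key} with $q=f$, for which $u_t=d_t$. This gives
\[
\beta\bar B\le\frac{\beta}{1+\beta}\,(B_0+\beta\bar B),
\]
and again $\bar B\le B_0$. By \eqref{e:gap}, $\att\le\ecb$.

Clearly (ii) implies (iii) and (iv). It remains to refute (iii) and (iv) when (i) fails. Suppose that $f_N<0$ for some $N$, which forces $\beta>0$.

\medskip\noindent{\bf A counterexample to (iii).}
For $x>0$, choose $b$ supported in $\{0,\dots,N\}$ with
\[
A_0(b)=1+x|f_N|,\qquad A_N(b)=-x,\qquad A_k(b)=0\quad(0<k<N).
\]
Then $A_0(b)>A_k(b)$ for all $k\ge1$. By \eqref{e:fubini} with $q=f$, we have $\sum_{t\ge1}d_tb_t=x|f_N|$. Hence
\begin{equation}\label{e:unbounded}
b_0=1,\qquad \sum_{t\ge1}a_tb_t=x|f_N|/\beta.
\end{equation}
Take $x>\beta/|f_N|$. The requirements $\sum_ta_tb_t>b_0$ and $A_0(b)>A_k(b)$ amount to finitely many strict inequalities. We may therefore perturb $b_0,\dots,b_N$ to be distinct and nonzero while preserving them. Lemma \ref{l:real} gives a DGP $P_0$ with $\att>\ecb$ in which $Y_1(0)$ determines $S$. Then $c=0$ in Lemma \ref{l:lu}, so $\lu=\att>\ecb$.

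\medskip\noindent{\bf A counterexample to (iv).}
We mix $P_0$ with a population in which ECB holds and (NE) and (SD) hold strictly. Let $\mathcal Z$ be the finite support of $Y_1(0)$ under $P_0$, and let $\bar z$ be the unweighted average of its elements. For large $H$, define $P_1$ as follows. A type $\sigma$ is uniform on $\{-1,1\}$. Given $\sigma$, the $R_t$ are i.i.d., equal to $\sigma H$ with probability $1/2$ and otherwise uniform on $\mathcal Z$. Let $S=(\sigma,R_0)$, and let $C$ have the same law as under $P_0$.

Under $P_1$ we have $M=(\sigma H+\bar z)/2$. Since $\beta>0$, for large $H$ the index $R_0+\beta M$ lies above $c_0$ when $\sigma=1$ and below $c_0$ when $\sigma=-1$. Thus $\Pi=1/2-\sigma/4$. Since $\E[Y_2(0)-Y_1(0)\mid\sigma]=0$, we get $\Cov(W,Y_2(0)-Y_1(0))=0$. Moreover, $\P(\sigma=1\mid W=0)=3/4$, so
\[
\Psi(y)-\frac{\bar z}{2}=
\begin{cases}
H/2,& y=-H,\\
H/4-y,& y\in\mathcal Z,\\
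-H/2,& y=H,
\end{cases}
\qquad
F_{Y_1(0)\mid W=0}(y)-F_{Y_1(0)}(y)=-\frac18\quad(-H\le y<H).
\]
For $H>4\max_{y\in\mathcal Z}|y|$, the function $\Psi$ is strictly decreasing on its support.

Now take $\eta P_0+(1-\eta)P_1$, with $S$ in the disjoint union of the two state spaces. This DGP belongs to $\model$, and the support of $Y_1(0)$ is the same finite set for all $\eta\in[0,1)$. By continuity, (NE) and (SD) hold for small $\eta>0$. The variable $Y_2(0)-Y_1(0)$ has mean zero under both $P_0$ and $P_1$. Therefore, in the mixture,
\[
p(1-p)(\ecb-\att)=\Cov(W,Y_2(0)-Y_1(0))=\eta\,\Cov_{P_0}(W,Y_2(0)-Y_1(0))<0.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{p:sharp}}\label{p:sharpproof}

\begin{proof}
Let $\rho=(\theta_1-\theta_0)/(\theta_2-\theta_0)\in(0,1)$, and fix $x\in(0,\rho)$. For each $s\in[\rho,1]$, put
\[
r=\rho+(s-\rho)x^2,\qquad \gamma_1=\frac{sx}{r},\qquad \gamma_0=\frac{(1-s)x}{1-r}.
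\]
Then $\rho\le r\le s$ and $r<1$, so $0\le\gamma_0\le x\le\gamma_1\le x/\rho<1$.

Let $\sigma$ equal $-1,0,1$ with probabilities $r/2,1-r,r/2$. Let $R_0=\sigma$ if $\sigma\ne0$, and let $R_0$ be uniform on $\{-1,1\}$ if $\sigma=0$. Put $S=(\sigma,R_0)$. Let all $R_t$ with $t\ge1$ equal a single variable that takes values in $\{-2,2\}$ and has mean $\sigma-sx$ given $S$. Assumption \ref{a:stat} holds with $z(S)=R_0$, $\lambda_0=0$, $\lambda_t=-sx$ for $t\ge1$, and the kernel that keeps $\sigma$ and redraws $R_0$ given $\sigma$.

Up to a constant, the selection index takes the four values $-1-\beta<-1<1<1+\beta$. Choose the law of $C$ so that the corresponding treatment probabilities are
\[
\frac{1+\gamma_1}{2}\ge\frac{1+\gamma_0}{2}\ge\frac{1-\gamma_0}{2}\ge\frac{1-\gamma_1}{2}.
\]
Then $p=1/2$, and
\[
\E[R_0\mid W=0]=r\gamma_1+(1-r)\gamma_0=x,\qquad \E[\sigma\mid W=0]=sx,\qquad \E[\sigma R_0\mid W=0]=r.
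\]
Among the untreated, $Y_2$ thus has mean zero, and its regression slope on $Y_1$ is $(r-sx^2)/(1-x^2)=\rho$. As $Y_1$ is binary, $m(y)=\rho(y-x)$. As $Y_2$ is also binary, $x$ and $\rho$ determine the law of $(Y_1,Y_2)$ among the untreated. Among experimental controls, $Y_1$ is uniform on $\{-1,1\}$. Hence the observed distribution does not depend on $s$, and it satisfies (NE) and (SD).

By symmetry, $\E[R_0\mid W=1]=-x$ and $\E[\sigma\mid W=1]=-sx$. So \eqref{e:basic} gives
\[
(\lu,\att,\ecb)=\naive+2x\,(\rho,\ s,\ 1).
\]
Multiply the untreated outcomes and $C$ by $(\theta_2-\theta_0)/(2x)$, and set $Y_2(1)=\theta_0$. As $s$ ranges over $[\rho,1]$, the effect ranges over $[\theta_1,\theta_2]$. Theorem \ref{t:main} excludes all other values.
\end{proof}

\subsection{Proof of Proposition \ref{p:general}}\label{p:generalproof}

\begin{proof}
{\bf (i)} Sufficiency is part of Theorem \ref{t:main}. If $(d_t)_{t\ge1}$ is not a multiple of $a$, the two sequences are linearly independent on $\{1,\dots,N\}$ for some $N$. We can therefore choose distinct nonzero $x_1,\dots,x_N$ with
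\[
\sum_{t=1}^Nd_tx_t>0>\sum_{t=1}^Na_tx_t.
\]
Use the chain from the proof of Lemma \ref{l:real}, now with $z(\star)=z(0)=0$ and $z(j)=x_j$ for $j\ge1$. Let $R_t=z(S_t)$, and let $C$ be standard normal. As $\varepsilon\to0$, dominated convergence gives $v(0)-v(\star)\to\sum_td_tx_t$ and $M(0)-M(\star)\to\sum_ta_tx_t$. For small $\varepsilon$, both $\Pi$ and $M$ are thus strictly smaller at state $0$ than at $\star$. In Lemma \ref{l:lu}, $c>0$ on $\{Y_1(0)=0\}$ and $c=0$ elsewhere. Hence $\att<\lu$.

\medskip\noindent{\bf (ii)} Write $(1-a(x))/d(x)=1-\sum_{k\ge1}q_kx^k$. Equivalently, $(q*d)_t=d_t+a_t$ for all $t\ge1$. If $q\ge0$, Lemma \ref{l:max} gives $\sum_kq_k=1$ and
\[
A_0(B)-B_0+\bar B\le A_0(B),
\]
so $\att\le\ecb$.

If $q_N<0$, choose $b$ supported in $\{0,\dots,N\}$ with $A_0(b)=|q_N|/2$, $A_N(b)=-1$, and $A_k(b)=0$ otherwise. By \eqref{e:fubini}, $A_0(b)-b_0+\sum_ta_tb_t=|q_N|$. Thus $\sum_ta_tb_t>b_0$, and Lemma \ref{l:real} gives a DGP with $\att>\ecb$.

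If $d$ is a renewal sequence and $a_t=r_td_t$ as stated, then by Lemma \ref{l:tail}
\[
q=(1+r_1)q^{(0)}+\sum_{k\ge1}(r_{k+1}-r_k)q^{(k)}\ge0,
\]
where each coordinate is a finite sum. Sign conditions of this kind for quotients of power series go back to \citet{ju54}.

\medskip\noindent{\bf (iii)} The bound is equivalent to $\Cov(W,Y_2(0)-Y_1(0))\ge0$. This holds within each subpopulation by (ii), or trivially if $W$ is constant there. The mean of $Y_2(0)-Y_1(0)$ equals $\sum_ta_t\lambda_t-\lambda_0$ in every subpopulation. The overall covariance is therefore the average of the covariances within subpopulations.
\end{proof}

\subsection{Proof of Theorem \ref{t:const}}\label{p:const}

\begin{proof}
The choice $q_k=d_k$ is feasible in \eqref{e:h}, so $h\le\beta$. Let $h_N$ be the value of the finite program with variables $q_1,\dots,q_N$ and the constraints for $t\le N$. Then $h_N$ is non-decreasing and $h_N\le h$. The minimizers have coordinates in $[0,\beta]$, so a subsequence converges coordinatewise to some $q^\circ$. Each constraint involves finitely many coordinates, so $q^\circ$ is feasible in \eqref{e:h}. By Fatou's lemma, $\sum_kq^\circ_k\le\lim_Nh_N$. Hence $q^\circ$ attains $h$, and $h_N\to h$.

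\medskip\noindent{\bf (i)} Summing the constraints for $q^\circ$ over $t$ gives $h(1+\beta)\ge\beta$, which is $\Lambda\ge1$. Equality forces every constraint to bind, so that $f=q^\circ\ge0$. Conversely, if $f\ge0$, then $f$ is feasible and sums to $\beta/(1+\beta)$.

\medskip\noindent{\bf (ii)} The lower bound is in Theorem \ref{t:main}. By Assumption \ref{a:sign} and \eqref{e:key},
\[
\beta\bar B=\sum_{t\ge1}d_tB_t\le\sum_{t\ge1}(q^\circ*d)_tB_t\le h\,(B_0+\beta\bar B).
\]
Since $h<1$, this gives $\bar B\le\Lambda B_0$. Now use \eqref{e:gap}.

\medskip\noindent{\bf (iii)} By duality for finite linear programs, there are $b_1,\dots,b_N\ge0$ with
\[
\sum_{t=1}^Nd_tb_t=h_N,\qquad \sum_{t=k}^Nd_{t-k}b_t\le1\quad(1\le k\le N).
\]
Set $b_t=0$ for $t>N$, and take any $b_0>\max\{0,1-h_N\}$. Then $A_0(b)=b_0+h_N>1\ge A_k(b)$ for all $k\ge1$. Lemma \ref{l:real} gives a DGP that satisfies Assumption \ref{a:sign} and has
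\[
\frac{\att-\naive}{\ecb-\naive}=\frac{h_N}{\beta b_0},
\]
with a positive denominator. The supremum of this ratio over $b_0$ and $N$ is $h/\{\beta(1-h)\}$ if $h<1$, and is infinite otherwise.

\medskip\noindent{\bf (iv)} Apply Lemma \ref{l:real} to the sequence in \eqref{e:unbounded}. It gives $\ecb-\naive=1$, while $\att-\naive\to\infty$ as $x\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{p:long}}\label{p:longproof}

\begin{proof}
Lemmas \ref{l:max} and \ref{l:tail} give $\sum_{t>k}d_tB_t\le A_0(B)D^{-1}\sum_{t>k}d_t$ for every $k\ge0$. Subtracting both sides from $A_0(B)$ yields
\[
\sum_{t=0}^kd_tB_t\ge\frac{A_0(B)}{D}\sum_{t=0}^kd_t.
\]
Thus $A_0(B)\le Dg_n$. Since $\att-\naive=\{A_0(B)-B_0\}/\beta$ and $D=1+\beta$, we obtain $\att\le\theta^{(n)}$. The sequence $g_n$ is non-increasing, and $g_0=B_0$ gives $\theta^{(0)}=\ecb$. The ratios that define $g_n$ converge to $A_0(B)/D$, so $\theta^{(n)}\to\att$.

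Now let $d_t=\delta^t$, and fix values $b_0,\dots,b_n$ of the gaps with $g_n>0$. For $x\in(0,g_n)$, set $b_t=0$ for $t>n+1$, and choose $b_{n+1}$ so that $A_0(b)=Dx$. For $1\le k\le n+1$,
\[
\delta^kA_k(b)=A_0(b)-\sum_{t<k}\delta^tb_t\le Dx-D(1-\delta^k)g_n<\delta^kA_0(b).
\]
For larger $k$, we have $A_k(b)=0<A_0(b)$. Lemma \ref{l:real} gives a DGP with these gaps and $\att-\naive=(Dx-b_0)/\beta$. Let $x$ increase to $g_n$.
\end{proof}

\end{document}
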